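\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tom}{\widetilde{\omega}}
\DeclareMathOperator{\PGI}{PGI}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\Nuc}{Nuc}
\DeclareMathOperator{\MSRI}{MSRI}
\DeclareMathOperator{\AWI}{AWI}
\DeclareMathOperator{\ARI}{ARI}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The joint power of the largest players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurz showed for six power indices that a player without full power obtains at most one half, either exactly or
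asymptotically. We strengthen his bounds to tight inequalities for the two largest players. We then study the
limits of the power of $k$ players as the number of players with positive power grows. For the Public Good index,
the Deegan-Packel index, and the (pre)nucleolus of simple games we determine the set of limits for every $k$.
For three representation based indices of weighted games we determine it for $k\le 3$, and its convex hull for
every $k$. For all six indices, $k$ players hold either all the power or at most $1-h_k$, whatever the size of
the game. The optimal $h_k$ is $2^{-k+O(\log k)}$ for the first two indices and $k^{-(1/2+o(1))k}$ for the other four.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
Suppose that the two founders of a company are to have $45\%$ and $40\%$ of the influence on its decisions, and
that the remaining $15\%$ are reserved for small investors. Is there a voting rule that achieves this, at least
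approximately? The answer depends on the power index by which influence is measured.

Kurz \cite{kurz2018} found an obstruction for six indices. Under the Public Good index, the Deegan-Packel index,
the nucleolus, and the minimum sum representation index, a player has power $1$ or at most $\frac12$. Under the
average weight index and the average representation index, the power of a player is at most $\frac12+o(1)$ as the
number of players grows. The Shapley-Shubik, Penrose-Banzhaf, and Johnston indices have no such hole below $1$.
Our founders pass this test, since each asks for less than one half. Nevertheless, we will see that every game
misses their target by at least $0.1$ in the $\Vert\cdot\Vert_1$-norm for each of the first four indices. The
reason is a constraint that couples the two largest players.

The question about the second largest and further players is raised at the end of \cite{kurz2018}. We treat it
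for all six indices, as they are defined there. Theorem~\ref{thm_two} bounds $2p_1+p_2$, where $p_1\ge p_2$ are
the two largest power values. It is tight and implies each of Kurz's six bounds. Theorems~\ref{thm_pgi},
\ref{thm_nuc}, and \ref{thm_rep} concern the possible limits of the power of $k$ players when the number of
players with positive power tends to infinity. The description is complete for the three indices defined on all
simple games. For the three representation based indices it is complete for $k\le 3$ and gives the convex hull
for larger $k$. Theorem~\ref{thm_hole} shows that the hole below $1$ persists for the joint power of any $k$
players, and determines how fast it shrinks with $k$. The six indices have the same limit sets for $k\le 2$ and
separate into two groups at $k=3$.

These results belong to the \emph{inverse power index problem}. Apart from \cite{kurz2018}, the closest work is
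that of Alon and Edelman \cite{alon2010}: a Penrose-Banzhaf vector that is concentrated on $k$ players is close
to that of a $k$-player game. Kurz \cite{kurz2016} proved analogues for several indices based on counting
coalitions, including the Public Good and the Deegan-Packel index. That framework covers neither the nucleolus
nor the representation based indices. For those, \cite{kurz2014,kurzdiameter} bound the distance between power
and weights, which is informative when all weights are small. The nucleolus of games with major and minor players
was studied by Galil \cite{galil1974}, and \cite{gafni2021} compares the joint power of large players with their
joint weight.

\section{Preliminaries}
\noindent
A \emph{simple game} on $N=\{1,\dots,n\}$ is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\emptyset)=0$ and
$v(N)=1$. For $x\in\R^n$ we write $x(S)=\sum_{i\in S}x_i$, and $x_S$ denotes the restriction of $x$ to $S$. In the
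\emph{weighted game} $[q;w]$ a coalition $S$ wins if and only if $w(S)\ge q$. Null players, veto players,
dictators, and symmetric players are defined as in \cite{kurz2018}. Throughout, $K=\{1,\dots,k\}$ and
$R=N\setminus K$.

If every minimal winning coalition $S$ awards the \emph{score} $1$ to each of its members, the normalized total
scores form the \emph{Public Good index} $\PGI$. The score $1/|S|$ gives the \emph{Deegan-Packel index} $\DP$. The
\emph{nucleolus} $\Nuc$ lexicographically minimizes the decreasingly ordered excesses $v(S)-x(S)$ subject to
$x(N)=1$. As in \cite{kurz2018}, individual rationality is not imposed, so this is the prenucleolus. It is
non-negative. These three indices are considered on all simple games.

The other three are considered on all weighted games. The \emph{minimum sum representation index} $\MSRI$
\cite{freixas2014} is the normalized average weight vector of the integer representations with minimum $w(N)$. Let
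\[
  C(v)=\left\{(q,w)\in\R^{n+1}_{\ge0}\,:\,w(S)\ge q\text{ if }v(S)=1,\ w(S)\le q\text{ if }v(S)=0\right\},
\]
and let $C'(v)$ be the projection of $C(v)$ to the weights. Both cones are full-dimensional \cite{kaniovski}. The
\emph{average weight index} $\AWI$ is the centroid of the slice $w(N)=1$ of $C'(v)$. The \emph{average
representation index} $\ARI$ is the weight part of the centroid of the slice $w(N)=1$ of $C(v)$. (We follow
\cite{kurz2018}. In \cite{kaniovski} null players are removed first.)

For each of the last three indices $p$ we define a \emph{random representation} $(q,w)\in C(v)$ with
\begin{equation}\label{eq_random}
  p(v)=\frac{\E\, w}{\E\, w(N)}.
\end{equation}
For $\MSRI$ it is a random minimum sum representation. For $\AWI$ we draw $w$ from $C'(v)$ with density
proportional to $e^{-w(N)}$ and let $q$ be the least weight of a winning coalition. For $\ARI$ we draw $(q,w)$
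from $C(v)$ with density proportional to $e^{-w(N)}$. In the last two cases the normalized point is uniform on the
slice and independent of $w(N)$, which is gamma distributed with mean $n$ and $n+1$, respectively.

All six indices give equal power to symmetric players. By $s$ we denote the number of players with positive
power. It equals the number of non-null players for $\PGI$, $\DP$, and $\MSRI$, and it equals $n$ for $\AWI$ and
$\ARI$. In particular, $\E\,w(N)\ge s$ in (\ref{eq_random}). We study two objects:
\begin{itemize}
\item The \emph{limit set} $L_k(p)$ consists of all limits of $p(v)_K$ along sequences of games with $s\to\infty$.
It is closed and invariant under permutations of $K$.
\item The \emph{hole} $h_k(p)$ is the infimum of the positive values of $\sum_{i\in R}p_i(v)$ over all games with
any number $n>k$ of players.
\end{itemize}

We identify coalitions with their incidence vectors, write $\one=(1,\dots,1)$, and call $\R\one$ the
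\emph{diagonal}. For a non-empty family $\cA\subseteq 2^K$ let $V(\cA)$ be the span of the differences of its
members. We call $\cA$ \emph{full} if $V(\cA)=\R^k$ and \emph{rigid} if $\one\in V(\cA)$. Thus $\cA$ fails to be
rigid exactly if $y(A)$ is constant on $\cA$ for some $y\in\R^k$ with $y(K)=1$. The \emph{width} of $\cA$ at $x$ is
$\max_{A\in\cA}x(A)-\min_{A\in\cA}x(A)$. Let $\omega(x)$ be the least width of a full family and $\tom(x)$ the
least width of a rigid family. Both functions are continuous and positively homogeneous. We set
\begin{align*}
  T_k&=\left\{x\in\R^k_{\ge0}\,:\,x(K)+\max\nolimits_i x_i\le1\right\},\\
  F_k&=\left\{x\in\R^k_{\ge0}\,:\,x(K)+\omega(x)\le1\right\},\\
  \kappa_k&=\max\left\{x(K)\,:\,x\in\R^k_{\ge0},\ \omega(x)\le1\right\}.
\end{align*}
The proof of Lemma~\ref{lem_width} shows that $\kappa_k$ is finite. By homogeneity, the maximum of $x(K)$ on $F_k$
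is $\kappa_k/(\kappa_k+1)$.

A non-empty family $\cA$ of subsets of a finite set $X$ is \emph{balanced} if the relative interior of $\conv\cA$
meets the diagonal. By separation, this holds if and only if every $y\in\R^X$ with $y(X)=0$ that is non-negative
on $\cA$ vanishes on $\cA$. The \emph{traces} $A\cap Y$ of a balanced family on a subset $Y\subseteq X$ form a
balanced family. A family that contains a full balanced family is balanced.

We use two standard facts about the prenucleolus, see \cite[Chapter 5]{peleg2007}. By \emph{Kohlberg's criterion}
\cite{kohlberg1971}, a vector $x$ with $x(N)=1$ equals $\Nuc(v)$ if and only if each non-empty family
$\{S: v(S)-x(S)\ge\beta\}$, $\beta\in\R$, is balanced. By the \emph{reduced game property}, if $\Nuc(v)$ vanishes on
$R$, then $\Nuc(v)_K$ is the nucleolus of the simple game on $K$ in which a non-empty $A$ wins exactly if
$v(A\cup R)=1$. Hence, for all six indices, the positive entries of $p(v)$ form the power vector of a game with $s$
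players.

\section{Results}
\noindent
We begin with two lemmas, one on widths and one on the nucleolus.

\begin{lemma}\label{lem_width}
Let $x\in\R^k_{\ge0}$.
\begin{enumerate}
\item[(a)] We have $\tom(x)\le\omega(x)\le\max_i x_i$, with equality throughout for $k\le2$. For $k=3$ and
$x_1\ge x_2\ge x_3$ we have $\tom(x)=\omega(x)=\max\{x_2,x_1-x_3\}$.
\item[(b)] We have $\kappa_k=k^{(1/2+o(1))k}$.
\item[(c)] If $x(K)+\tom(x)\le1$, then $x\in\conv F_k$. Moreover, $x(K)\le\kappa_k\tom(x)$ always holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Full families are rigid, and $\{\emptyset,\{1\},\dots,\{k\}\}$ is full. For $k=3$ the full family
$\{\{1\},\{2\},\{3\},\{2,3\}\}$ has width $\max\{x_2,x_1-x_3\}$. This gives the upper bounds. The case $k=1$ is
clear, so let $k\in\{2,3\}$, let $x$ be sorted decreasingly, and let $\cA$ be rigid. Since $|A\cap\{1,2\}|$ is not
constant on $\cA$, some $B\in\cA$ has $|B\cap\{1,2\}|\neq1$. Passing to complements if necessary, we assume
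$B\cap\{1,2\}=\emptyset$. By rigidity, some member of $\cA$ contains player $1$. If $\emptyset\in\cA$, the width is
therefore at least $x_1$. Otherwise $B=\{3\}$ and the width is at least $x_1-x_3$. As $|A|$ is not constant on
$\cA$, some member then has at least two elements, so that the width is also at least $x_2$.

(b) Let $\chi_k$ be the largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with
entries in $\{0,1\}$. Alon and V\~u \cite{alon1997}, extending a construction of H{\aa}stad \cite{hastad1994},
proved $\chi_k=k^{(1/2+o(1))k}$. We show $\chi_k\le\kappa_k\le k^2\chi_k$. For $Z\subseteq K$, replace each
$A\in\cA$ by $A\triangle Z$ and change the sign of $x_i$ for $i\in Z$. This reflection preserves fullness, width,
and $\Vert x\Vert_1$. If $\cA$ is full and of width at most $1$, we reflect so that $\emptyset\in\cA$. Then
$\Vert Mx\Vert_\infty\le1$ for an invertible $0/1$ matrix $M$, whence $\Vert x\Vert_1\le k^2\chi_k$. Conversely, let
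$x$ be a column of an inverse $M^{-1}$ with an entry $\pm\chi_k$. The rows of $M$ and $\emptyset$ form a full family
of width $1$ at $x$, and a reflection makes $x$ non-negative.

(c) Let $\cA$ be rigid and of width at most $r=1-x(K)$. We use downward induction on $\dim V(\cA)$. If $\cA$ is
full, then $x\in F_k$. Otherwise choose $y\neq0$ orthogonal to $V(\cA)$. Then $y(K)=0$, so $y$ has entries of both
signs, and neither $r$ nor the width of $\cA$ changes along the line $x+\R y$. This line meets $\R^k_{\ge0}$ in a
bounded segment. At each endpoint some coordinate $i$ with $y_i\ne0$ vanishes. There we can add a set
$A\triangle\{i\}$ with $A\in\cA$ to the family without changing its width, and this increases $\dim V(\cA)$. So both
endpoints, and hence $x$, lie in $\conv F_k$. The last claim follows by scaling $x\neq0$ to $x(K)+\tom(x)=1$.
\end{proof}

Given $v$ and a vector $x\ge0$ with $x(N)=1$, let $\cW_\alpha$ be the family of winning coalitions $S$ with
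$x(S)\le\alpha$. For $\alpha<1$ these are exactly the coalitions of excess at least $1-\alpha$.

\begin{lemma}\label{lem_nuc}
Let $x=\Nuc(v)$ and $x(R)>0$. Let $\mu$ be the least positive entry of $x_R$ and $q$ the least value of $x(S)$ on
winning coalitions. If $\max_{i\in K}x_i>\mu$, then $v$ has no veto player, and the convex hull of the family $\cB$
of traces of $\cW_{q+\mu}$ on $K$ contains $q\one$ and a second point of the diagonal. In any case,
\[
  \tom(x_K)\le x(R)+\mu .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_width}(a) we may assume $\max_{i\in K}x_i>\mu$. If $q=1$, all players with positive power are veto
players. They are then symmetric and have power $\mu$, a contradiction. So $q<1$ and $\cW_q$ is balanced. Taking the
scalar product with $x$ shows that the only point of the diagonal in $\conv\cW_q$ is $q\one$. Since $q<1$, each
player $i$ is absent from some member of $\cW_q$. Thus there is no veto player, and $x_i\le1-q$ for all $i$. It
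follows that $q+\mu<1$, so that $\cW_{q+\mu}$ is balanced too.

Add a player of power $\mu$ to a member of $\cW_q$ from which this player is absent. This gives a member $S$ of
$\cW_{q+\mu}$ with $x(S)>q$. Hence a point $q'\one$ in the relative interior of $\conv\cW_{q+\mu}$ has $q'>q$.
Projecting to $K$, we find $q\one,q'\one\in\conv\cB$. So $\cB$ is rigid, and $q-x(R)\le x(A)\le q+\mu$ for all
$A\in\cB$.
\end{proof}

\begin{theorem}\label{thm_two}
Let $n\ge2$ and let $p_1\ge\dots\ge p_n$ be the entries of $p(v)$, so that $p_s$ is the least positive one. Then
\[
  2p_1+p_2\le
  \begin{cases}
    1+p_s&\text{for }p\in\{\PGI,\DP,\Nuc,\MSRI\},\\[1mm]
    1+\frac{3}{2n}&\text{for }p=\AWI,\\[1mm]
    1+\frac{5}{2(n+1)}&\text{for }p=\ARI.
  \end{cases}
\]
\end{theorem}
\begin{proof}
Number the players accordingly and let $K=\{1,2\}$. Note that $2p_1+p_2-1=p_1-\sum_{i\in R}p_i$. For the first four
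indices we may assume $s\ge3$, since otherwise the positive entries are $(1)$ or $(\frac12,\frac12)$. The claim for
$\Nuc$ then follows from Lemma~\ref{lem_nuc} and Lemma~\ref{lem_width}(a).

For $\PGI$ and $\DP$ let $c$ be the vector of total scores. We have to show $c(R)+c_s-c_1\ge0$. A minimal winning
coalition $M$ contributes a negative amount only if $M=\{1\}$ or $M=\{1,2\}$, and at most one of these two is minimal
winning. For $\PGI$ this is compensated by $c_s\ge1$. For $\DP$ choose a minimal winning coalition $S$ containing
player $s$ and put $a=|S\cap R|\ge1$. Since $M\not\subseteq S$, we have $|S|\le a+1$. If $M=\{1\}$, then $S$
contributes $(a+1)/|S|\ge1$. If $M=\{1,2\}$, it contributes at least $a/(a+1)\ge\frac12$. Either way it compensates
the contribution $-1/|M|$.

For the other indices let $r=w(R)$. We use three moves: lowering $w_1$, lowering $w_1$ and $q$, and lowering $w_1$,
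$w_2$, and $q$, each time by a common amount. The first two are those of \cite[Theorem 6]{kurz2018}.

Suppose that a minimum sum representation has $w_1\ge r+2$. If $q<w_1$, the first move by $1$ preserves the game. If
$q\ge w_2+r+2$, the second does. Otherwise $r+2\le w_1\le q\le w_2+r+1$, so $w_2\ge1$, and we make the third move by
$1$. It does not affect coalitions with exactly one member of $K$. Those with none still lose since $r<q-1$, and
those with both still win since $w_1+w_2-2\ge q-1$. Each case contradicts minimality, so $w_1-r\le1\le w_s$. Now
apply (\ref{eq_random}).

For $\AWI$ and $\ARI$ consider the random representation, write $z_+=\max\{z,0\}$, and set
\[
  a_1=(w_1-q)_+,\qquad a_2=(q-w_2-r)_+,\qquad a_3=(w_1-r-a_1-a_2)_+ .
\]
We claim that the $j$th move by an amount $0<\tau<a_j$ stays in $C(v)$. For $j=1$, all coalitions containing player
$1$ keep a weight above the quota. For $j=2$, all coalitions without player $1$ keep a weight below the quota, and
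$a_2\le w_1$ because $q\le w(N)$. For $j=3$ we have $a_3\le\min\{w_1,\,w_2,\,q-r,\,w_1+w_2-q\}$. So the weights remain
non-negative, coalitions disjoint from $K$ stay below the quota, and coalitions containing $K$ stay above it. In each
case $w(S)-q$ is unchanged for all other coalitions, which proves the claim.

The moves are translations that multiply $e^{-w(N)}$ by $e^{\tau}$, $e^{\tau}$, and $e^{2\tau}$. The translate of the
event $a_j>\tau$ has probability at most $1$, so the three events have probability at most $e^{-\tau}$, $e^{-\tau}$,
and $e^{-2\tau}$. Therefore
\[
  \E(w_1-r)\le\E a_1+\E a_2+\E a_3\le1+1+\tfrac12,
\]
which settles $\ARI$. For $\AWI$ one of $a_1$, $a_2$ vanishes identically. Indeed, $a_1=0$ if $\{1\}$ loses, and
$a_2=0$ if $N\setminus\{1\}$ wins. In the remaining case player $1$ is a dictator, so $q=w_1$ and $a_1=0$. Thus
$\E(w_1-r)\le\frac32$.
\end{proof}

Equality is possible for every $n\ge2$. The vector $\big(\frac12,\frac1{2(n-1)},\dots,\frac1{2(n-1)}\big)$ is the
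value of $\PGI$ and $\DP$ for $[n;n-1,1,\dots,1]$, and of $\Nuc$ and $\MSRI$ for $[n-1;n-1,1,\dots,1]$. For $\AWI$ and
$\ARI$ equality holds in the game with a dictator, whose power is $\frac{n+1}{2n}$ and $\frac{n+3}{2(n+1)}$,
respectively, by \cite{kurz2018}.

Theorem~\ref{thm_two} contains Theorems 4--7 of \cite{kurz2018}, and hence the summarizing Theorem 8 there. For
$s\ge2$, inserting $p_2\ge p_s$ in the first case gives $p_1\le\frac12$. Inserting $p_2\ge\frac{1-p_1}{n-1}$ in the
other two gives $p_1\le\frac{n+1}{2n}$ and $p_1\le\frac{n+3}{2(n+1)}$.

\medskip

We turn to the limit sets. Let $E_k$ be the countable set of all vectors $\frac{M}{M+h}\DP(u)_K$, where $u$ is a
simple game with at least $k$ players and $M$ minimal winning coalitions, and $h$ is a positive integer.

\begin{theorem}\label{thm_pgi}
For every $k\ge1$ we have $L_k(\PGI)=T_k$ and $L_k(\DP)=T_k\cup E_k$. For $k\le3$ we have $E_k\subseteq T_k$.
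\end{theorem}
\begin{proof}
Let $i\in K$. A minimal winning coalition that meets $R$ awards at least as much to $R$ as to $i$, so the total scores
satisfy $c_i\le c(R)+2^k$. Hence a limit lies in $T_k$ whenever $c(N)\to\infty$ along a subsequence. For $\PGI$ this is
automatic, since $c(N)\ge s$. For $\DP$, the number $c(N)$ counts the minimal winning coalitions. If it stays bounded,
we pass to a subsequence in which it is constant, and in which each of these coalitions has a constant trace on $K$
and a size that is either constant or tends to infinity. As $s\to\infty$, some number $h\ge1$ of the sizes tend to
infinity. If all do, the limit is $0$. Otherwise the remaining coalitions define a game $u$, and the limit lies in
$E_k$.

Conversely, a point of $E_k$ is obtained by adding to $u$ exactly $h$ disjoint and growing minimal winning coalitions
of new players. For $k\le3$, the minimal winning coalitions of $u$ inside $K$ award at most $1$ in total to any player,
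while the new ones award $h\ge1$ to $R$. So $E_k\subseteq T_k$ in this case.

Finally let $x\in T_k$ with $x_1\ge\dots\ge x_k\ge x_{k+1}:=0$. Then $x$ is a convex combination of the vectors
$A/(|A|+1)$, $A\subseteq K$. Indeed, give $A=\{1,\dots,l\}$ the coefficient $(l+1)(x_l-x_{l+1})$. These coefficients
sum to $x(K)+x_1\le1$, and the rest goes to $A=\emptyset$. Now take a game that has, for each $A\subseteq K$, exactly
$m_A$ minimal winning coalitions $A\cup\{j\}$, each with its own new player $j$. On $K$, the indices $\DP$ and $\PGI$
are the convex combinations of the vectors $A/(|A|+1)$ with coefficients proportional to $m_A$ and to $m_A(|A|+1)$,
respectively. So every rational convex combination occurs with arbitrarily large $s$.
\end{proof}

The set $E_k$ cannot be dropped in general. The minimal winning coalitions $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $h=1$ give
$\frac18(3,1,1,1)\in E_4\setminus T_4$.

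For the nucleolus, Kohlberg's criterion turns into a condition on the $k$ players alone. In the following statement
$t(A)$ can be read as the price of the outside support that $A$ needs in order to win.

\begin{theorem}\label{thm_nuc}
Let $k\ge1$, $x\in\R^k_{\ge0}$, and $r=1-x(K)\ge0$. Then $x\in L_k(\Nuc)$ if and only if there are a non-empty family
$\cU\subseteq2^K$, closed under taking supersets, and a function $t\colon\cU\to[0,r]$, non-increasing under inclusion,
such that the following holds for $f(A)=x(A)+t(A)$, $q=\min f$, and $\cU_\alpha=\{A\in\cU:f(A)\le\alpha\}$:
\begin{enumerate}
\item[(i)] $\cU_\alpha$ is balanced for all $\alpha\ge q$;
\item[(ii)] $\conv\cU_q$ contains $q\one$ and a second point of the diagonal.
\end{enumerate}
In particular, $L_k(\Nuc)$ is a finite union of rational polytopes.
\end{theorem}
\begin{proof}
\emph{Necessity.} For $x=0$ take $\cU=2^K$ and $t\equiv\frac12$. Otherwise let $x^m=\Nuc(v_m)$ with $x^m_K\to x$ and
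$s\to\infty$. The number $\mu$ of Lemma~\ref{lem_nuc} is at most $1/(s-k)$, so all conclusions of that lemma hold for
large $m$. Put
\[
  \cU^m=\{A\subseteq K: v_m(A\cup R)=1\},\qquad t^m(A)=\min\{x^m(B): B\subseteq R,\ v_m(A\cup B)=1\},
\]
and define $f^m$, $q^m$, $\cU^m_\alpha$ accordingly. For $q^m\le\alpha<1$ the family $\cU^m_\alpha$ consists of the traces
of $\cW_\alpha$, so it is balanced. For $\alpha\ge1$ it equals $\cU^m$. As there is no veto player, $\cU^m$ contains the
full balanced family formed by $K$ and all $K\setminus\{i\}$, so it is balanced as well.

Pass to a subsequence on which $\cU^m=\cU$ and the family $\cB$ of Lemma~\ref{lem_nuc} are constant and $t^m\to t$. For
$\alpha\ge q$ and small $\delta>0$ we have $\cU_\alpha=\cU^m_{\alpha+\delta}$ for all large $m$, which gives (i). Since
$\mu\to0$ and $q^m\to q$, we have $\cB\subseteq\cU_q$ and $q\one\in\conv\cB$. As $\conv\cB$ contains two points of the
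diagonal, (ii) follows.

\emph{Sufficiency.} By (ii), the diagonal lies in the affine hull of $\cU_q$. By (i), the numbers $q'$ with $q'\one$ in
the relative interior of $\conv\cU_q$ therefore form a non-empty open interval $I\subseteq(0,1)$, whose closure contains
$q$. Fix $q'\in I$ and replace $x$ by $(1-\varepsilon)x$ and $t$ by $(1-\varepsilon)t+\varepsilon q'$. This preserves the
order of the values $f(A)$, including ties, and achieves $q\in I$ and $0<t<r$. Apart from open conditions, all
requirements on $(x,t)$, including that order, are linear with rational coefficients. Since $L_k(\Nuc)$ is closed, we may
thus assume that $q\in I$, that $0<t<r$, and that $x$ and $t$ are rational.

Let $m$ be a large common multiple of the denominators, so that $1\le mt(A)\le rm-2$ on $\cU$. Take $|R|=rm$. For
$A\subseteq K$ and $B\subseteq R$ let $A\cup B$ win exactly if $A\in\cU$ and $|B|\ge mt(A)$. This is a simple game, and it
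suffices to show that its nucleolus is $z=(x,\frac1m,\dots,\frac1m)$. Form the families $\cW_\alpha$ with respect to $z$.
Their traces on $K$ are the families $\cU_\alpha$.

Suppose that $\cW_\alpha$ is not balanced for some $q\le\alpha<1$. Then some $y$ with $y(N)=0$ is non-negative and not
identically zero on $\cW_\alpha$. Averaging over the permutations of $R$, we may assume that $y$ has equal entries on $R$.
Then $y=y'-y'(K)z$ for a vector $y'$ that vanishes on $R$, that is,
\[
  y(S)=y'(S\cap K)-y'(K)\,z(S).
\]
The members of $\cW_q$ give $y'(A)\ge q\,y'(K)$ for all $A\in\cU_q$. This linear inequality is tight at the relative
interior point $q\one$ of $\conv\cU_q$. It is therefore tight on the affine hull, and so on the whole diagonal. This forces
$y'(K)=0$. Now $y'$ is non-negative and not identically zero on $\cU_\alpha$, contrary to (i).

So the non-empty families in Kohlberg's criterion are balanced for $\beta>0$. Those with $\beta\le0$ contain the balanced
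family $\cW_{1-1/m}$, and it remains to see that it is full. Since $q<1$ and $q\one\in\conv\cU_q$, each $K\setminus\{i\}$
belongs to $\cU$. Hence $\cW_{1-1/m}$ contains $N\setminus\{j\}$ and $N\setminus\{i,j\}$ for all $j\in R$ and
$i\in N\setminus\{j\}$. Their differences include all unit vectors.

For the last assertion, fix $\cU$ and a weak order on it such that all initial segments are balanced and the convex hull
of the lowest class meets the diagonal in a non-degenerate segment $J$. The admissible pairs $(x,t)$ for which $f$ is
constant on classes, $f$ is weakly increasing along the order, and $(\min f)\one\in J$ form a rational polytope. The set
$L_k(\Nuc)$ is the union of the projections of these finitely many polytopes.
\end{proof}

\begin{proposition}\label{prop_nuc}
We have $L_k(\Nuc)\subseteq\conv F_k$ for all $k$, and $L_k(\Nuc)=F_k$ for $k\le3$. For $k\ge2$, some $x\in L_k(\Nuc)$
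satisfies $x(K)\ge\kappa_{k-1}/(\kappa_{k-1}+1)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem_nuc}, every limit satisfies $x(K)+\tom(x)\le1$. By Lemma~\ref{lem_width} it lies in $\conv F_k$, and in
$F_k$ if $k\le3$. Conversely, a vector $x\ge0$ with $r=1-x(K)\ge0$ lies in $L_k(\Nuc)$ if there are a full balanced family
$\cA$ and a number $q$ with
\begin{equation}\label{eq_suff}
  q\one\in\conv\cA\quad\text{and}\quad q-r\le x(A)\le q\ \text{ for all }A\in\cA .
\end{equation}
To see this, apply Theorem~\ref{thm_nuc} with $\cU=\{A:x(A)\ge q-r\}$ and $t(A)=(q-x(A))_+$. Then $\min f=q$ and
$\cA\subseteq\cU_q$.

Let $x\in F_3$ be sorted decreasingly, so that $2x_1+x_2\le1$ and $x_1+2x_2+x_3\le1$. For $\frac13\le q\le\frac12$, the point
$q\one$ is the convex combination of $\{1\}$, $\{2\}$, $\{3\}$, $\{2,3\}$ with coefficients $q$, $1-2q$, $1-2q$, $3q-1$. So
this full family is balanced. The choice $q=\max\{\frac13,x_1,x_2+x_3\}$ satisfies $q\le\frac12$ and
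$q\le1-x_1-x_2=r+x_3$, which gives (\ref{eq_suff}). For $k\le2$ we append zero coordinates.

For the last claim we use the classical self-dualization of a threshold function, see \cite{muroga1971}. Let
$K'=K\setminus\{k\}$. Choose $z\in\R^{k-1}_{\ge0}$ with $z(K')=\kappa_{k-1}$, a full family $\cA'\subseteq2^{K'}$, and a number
$b$ with $|z(A)-b|\le\frac12$ on $\cA'$. Passing to complements if necessary, we have $z_k:=z(K')-2b\ge0$. The sets
$A\cup\{k\}$ and $K'\setminus A$, for $A\in\cA'$, form a full family $\cA\subseteq2^K$ that is closed under complements. It is
balanced, with barycenter $\frac12\one$, and $|z(A)-\frac12z(K)|\le\frac12$ on $\cA$. So $x=z/(z(K)+1)$ satisfies
(\ref{eq_suff}) with $q=\frac12$.
\end{proof}

For the representation based indices we measure how much weight is wasted on $K$. For $(q,w)\in C(v)$ let
\[
  d(w)=w(K)-\min\left\{w'(K)\,:\,(q',w')\in C(v),\ w'_R=w_R\right\}.
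\]

\begin{lemma}\label{lem_shrink}
There is a constant $c_k$, depending only on $k$, such that every weighted game $v$ and every $(q,w)\in C(v)$ satisfy
\[
  \tom(w_K)\le w(R)+c_k\,d(w)\qquad\text{and}\qquad w(K)\le\kappa_k\,w(R)+d(w).
\]
\end{lemma}
\begin{proof}
For each non-empty family in $2^K$ that is not rigid, fix a vector $y$ with $y(K)=1$ that is constant on it. Let $c\ge1$
bound the norms $\Vert y\Vert_1$. Put $r=w(R)$ and suppose $\tom(w_K)>r+4\tau$ with $\tau>0$. We show $d(w)\ge\tau/c$, which
gives the first inequality with $c_k=4c$. Note that all coalitions with trace $A$ on $K$ win if $w(A)>q$, and lose if
$w(A)<q-r$.

Suppose that no $A\subseteq K$ has $w(A)\in[q-r-\tau,q+\tau]$. The largest weight in $K$ exceeds $\tau$ by
Lemma~\ref{lem_width}(a), and lowering it by $\tau$ keeps us in $C(v)$. So $d(w)\ge\tau$.

Otherwise let $A_0$ be such a set. The family $\cA$ of all $A\subseteq K$ with $w(A)\in[q-r-2\tau,q+2\tau]$ has width less than
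$\tom(w_K)$, so it is not rigid. Let $y$ be its vector. If $w_i\le\tau$ for some $i\in K$, then $A_0$ and $A_0\triangle\{i\}$
lie in $\cA$, so $y_i=0$. Hence $w'_K=w_K-\frac\tau c y$ is non-negative. Let $q'=q-\frac\tau c y(A_0)$ and $w'_R=w_R$. The
difference $w(A)-q$ is unchanged for $A\in\cA$ and changes by at most $\tau$ for all other $A\subseteq K$. So all constraints
of $C(v)$ are preserved, including $q'\ge w'(\emptyset)=0$. Thus $d(w)\ge\tau/c$.

A minimizer $w'$ in the definition of $d(w)$ has $d(w')=0$. The first inequality and Lemma~\ref{lem_width}(c) give
$w'(K)\le\kappa_kw(R)$, which is the second inequality.
\end{proof}

The next lemma says that random representations waste little weight. Its first part is a variant of an estimate used in
simulated annealing \cite{kalai2006}. Its second part follows the proximity argument of \cite{cook1986}.

\begin{lemma}\label{lem_waste}
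For $\AWI$ and $\ARI$ we have $\E\,d(w)\le2(k+1)$. For $\MSRI$, $d(w)$ is bounded by a constant depending only on $k$.
\end{lemma}
\begin{proof}
For $\AWI$ and $\ARI$ we condition on $w_R$. The remaining variables, $w_K$ or $(q,w_K)$, have a density proportional to
$e^{-d}$ on a convex set $D$ of dimension at most $k+1$. On $D$ the function $d$ is affine and has a zero $z_0$. The map
$z\mapsto\frac12(z+z_0)$ sends $D$ into itself and halves $d$, so $\int_De^{-d}\ge2^{-(k+1)}\int_De^{-d/2}$. This means
$\E\,e^{d/2}\le2^{k+1}$, and Jensen's inequality gives the claim.

For $\MSRI$ consider the linear forms $w(A)-q$, $A\subseteq K$, and $w_i$, $i\in K$, in the variables $(q,w_K)$. Their zero
sets cut $\R^{k+1}$ into finitely many pointed rational cones. Fix finitely many integer generators for each cone. Let
$(q,w)$ be a minimum sum representation and $(q',w')$ a minimizer in the definition of $d(w)$. By Carath\'eodory's theorem,
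$(q'-q,w'_K-w_K)=\sum_{l=0}^{k}\lambda_lg_l$ with $\lambda_l\ge0$ and generators $g_l$ of one cone. The value of each form at
$(q,w)+\lambda_lg_l$ lies between its values at $(q,w)$ and $(q',w')$, so this point belongs to $C(v)$. If $\lambda_l>1$, then
$(q,w)+g_l$ is an integer point of $C(v)$ at which all losing coalitions are still strictly below the quota. It represents
$v$, so the weight part of $g_l$ has sum $g_l(K)\ge0$ by minimality. Therefore
$d(w)=-\sum_l\lambda_lg_l(K)\le(k+1)\max_g|g(K)|$, where $g$ ranges over all fixed generators.
\end{proof}

\begin{theorem}\label{thm_rep}
For $p\in\{\MSRI,\AWI,\ARI\}$ and every $k\ge1$ we have
\[
  F_k\subseteq L_k(p)\subseteq\conv F_k .
\]
For $k\le3$ we have $L_k(p)=F_k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_shrink}, the random representation satisfies
\begin{equation}\label{eq_rep}
  w(K)+\tom(w_K)\le w(N)+c_kd(w).
\end{equation}
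By Lemma~\ref{lem_width}(c), $w_K\in(w(N)+c_kd(w))\cdot\conv F_k$. Taking expectations, we obtain
$p(v)_K\in\theta\cdot\conv F_k$ with $\theta=1+c_k\,\E\,d(w)/\E\,w(N)$. Lemma~\ref{lem_waste} and $\E\,w(N)\ge s$ give
$\theta\to1$ as $s\to\infty$. So $L_k(p)\subseteq\conv F_k$. For $k\le2$ the set $F_k=T_k$ is already convex.

For $k=3$ we average $w$ over the permutations of $K$ that map each player to a symmetric one. The result lies in $C(v)$, and
$w_R$, $w(K)$, $d(w)$, and $\E\,w$ do not change. Symmetric players of $K$ now have equal weights. If $i$ and $j$ are not
symmetric, one of the inequalities $w_i\ge w_j$ and $w_j\ge w_i$ holds throughout $C(v)$. So, numbering $K$ by decreasing
power, we have $w_1\ge w_2\ge w_3$ almost surely. On such vectors $\tom=\omega$ is convex by Lemma~\ref{lem_width}(a).
Jensen's inequality and (\ref{eq_rep}) give $p(v)_K\in\theta F_3$, so $L_3(p)\subseteq F_3$.

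It remains to show $F_k\subseteq L_k(p)$. Since $L_k(p)$ is closed, it suffices to treat rational $x\ge0$ with
$\omega(x)<r:=1-x(K)$. Choose a full family $\cA$ and a rational $q$ with $q-r<x(A)<q$ on $\cA$. Then $0<q<1$. For a common
multiple $m$ of the denominators, let $v_m=[qm;mx_1,\dots,mx_k,1,\dots,1]$ with $|R|=rm$. A set $A\in\cA$ needs exactly
$t_A=m(q-x(A))$ players of $R$ in order to win, where $0<t_A<rm$. In particular, $s\ge rm$. By symmetry,
$p(v_m)=(z,\eta,\dots,\eta)$ with $z\in\R^k$ and $\eta\le\frac1{rm}$. This vector lies in $C'(v_m)$ by (\ref{eq_random}), so
\[
  z(A)+t_A\eta\ge z(A')+(t_{A'}-1)\eta\qquad\text{for all }A,A'\in\cA .
\]
In other words, $\cA$ has width at most $\eta$ at $z-m\eta x$. As $\cA$ is full, $z-m\eta x\to0$ for $m\to\infty$. Now
$z(K)+rm\eta=1$ yields $m\eta\to1$, and thus $z\to x$.
\end{proof}

Our last result in this section holds for games of all sizes, with no assumption on $s$.

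\begin{theorem}\label{thm_hole}
For each of the six indices and each $k\ge1$ we have $h_k(p)>0$. As $k\to\infty$,
\[
  h_k(p)=
  \begin{cases}
    2^{-k+O(\log k)}&\text{for }p\in\{\PGI,\DP\},\\
    k^{-(1/2+o(1))k}&\text{for }p\in\{\Nuc,\MSRI,\AWI,\ARI\}.
  \end{cases}
\]
\end{theorem}
\begin{proof}
Let $\rho=\sum_{i\in R}p_i(v)>0$. For $\PGI$ and $\DP$, suppose that $m\ge1$ minimal winning coalitions meet $R$. The total
scores satisfy $c(R)\ge m$ and $c(K)\le k(m+2^k)$ for $\PGI$, and $c(R)\ge\frac m{k+1}$ and $c(K)\le m+2^k$ for $\DP$. In both
cases $1-\rho\le(k+1)(2^k+1)\rho$. If the minimal winning coalitions are $\{k+1\}$ and all $\lceil k/2\rceil$-subsets of $K$,
then $0<\rho\le1/\binom{k}{\lceil k/2\rceil}\le(k+1)2^{-k}$.

For the other four indices, note that $\rho>0$ whenever $s>k$. So Proposition~\ref{prop_nuc} gives
$h_k(\Nuc)\le1/(\kappa_{k-1}+1)$ for $k\ge2$, and Theorem~\ref{thm_rep} gives $h_k(p)\le1/(\kappa_k+1)$ for the remaining three.
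By Lemma~\ref{lem_width}(b) these bounds have the claimed order. We now prove matching lower bounds.

For $\Nuc$, Lemma~\ref{lem_nuc} with $\mu\le\rho$ and Lemma~\ref{lem_width}(c) give $1-\rho\le2\kappa_k\rho$.

For $\MSRI$ we adapt the classical determinant bound for threshold functions \cite{muroga1971}. Let $(q,w)$ be a minimum sum
representation. Since $R$ contains a non-null player, $r=w(R)\ge1$. Keep $w_R$ fixed and consider the polyhedron of all
$(q,w_K)\ge0$ with $w(S)\ge q$ for winning and $w(S)\le q-1$ for losing coalitions $S$. It is non-empty and has a vertex. The
coefficients of its inequalities lie in $\{0,\pm1\}$, and the constants are integers of absolute value at most $r+1$. Put
$H=(k+1)^{(k+1)/2}$. By Cramer's rule and Hadamard's inequality, the coordinates of the vertex have a common denominator
$D\le H$ and numerators at most $(r+1)H$. Multiplying the vertex and $w_R$ by $D$ gives an integer representation of $v$. By
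minimality, $w(N)\le k(r+1)H+rH\le(2k+1)Hr$. Averaging yields $\rho\ge1/((2k+1)H)$.

For $\AWI$ and $\ARI$ we show $\rho\ge1/(4(k+1)(\kappa_k+1))$. Lemmas~\ref{lem_shrink} and~\ref{lem_waste} give
$1-\rho\le\kappa_k\rho+2(k+1)/n$, which suffices if $n\ge4(k+1)$. For smaller $n$, take a point of $C(v)$ with $w(R)>0$ and
$d(w)=0$, and scale it to $w(N)=1$. By Lemma~\ref{lem_shrink} it has $w(R)\ge1/(\kappa_k+1)$. At the centroid of a convex body
of dimension at most $n$, a non-negative affine function is at least $\frac1{n+1}$ times its maximum (the Minkowski-Radon
inequality). So $\rho\ge1/((n+1)(\kappa_k+1))$, and $n+1\le4(k+1)$.
\end{proof}

\section{Conclusion}
\noindent
The bound of one half for a single player is the first of a sequence of constraints on groups of players. For up to three
players the picture is fully explicit.

\begin{theorem}\label{thm_summary}
Let $p$ be one of $\PGI$, $\DP$, $\Nuc$ on simple games, or one of $\MSRI$, $\AWI$, $\ARI$ on weighted games.
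\begin{enumerate}
\item[(a)] For each $\varepsilon>0$, the inequality $2p_i(v)+p_j(v)\le1+\varepsilon$ holds for all $i\ne j$, except for finitely
many power vectors $p(v)$, counted up to order and zero entries.
\item[(b)] We have $L_1(p)=[0,\frac12]$. A pair $x_1\ge x_2\ge0$ lies in $L_2(p)$ if and only if $2x_1+x_2\le1$.
\item[(c)] A triple $x_1\ge x_2\ge x_3\ge0$ lies in $L_3(p)$ if and only if
\[
  \begin{array}{ll}
    2x_1+x_2+x_3\le1&\text{for }p\in\{\PGI,\DP\},\\[1mm]
    2x_1+x_2\le1\ \text{ and }\ x_1+2x_2+x_3\le1\quad&\text{for }p\in\{\Nuc,\MSRI,\AWI,\ARI\}.
  \end{array}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm_two} and $p_s\le1/s$, an exception in (a) has $s<\frac5{2\varepsilon}$. Its positive entries come from one of
the finitely many games with that few players. Parts (b) and (c) combine Theorems~\ref{thm_pgi} and~\ref{thm_rep},
Proposition~\ref{prop_nuc}, and Lemma~\ref{lem_width}(a).
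\end{proof}

In the games that realize the points in (b) and (c), the power of each player outside $K$ tends to zero. So the same
inequalities describe the limits for the one, two, or three \emph{largest} players. For these six indices this confirms the
expectation in \cite{kurz2018} that no further gap persists for the largest player. In the limit, three players can hold at
most $\frac34$ of the power under $\PGI$ and $\DP$, and at most $\frac45$ under the other four indices, and both values occur.
For the Shapley-Shubik, Penrose-Banzhaf, and Johnston indices, \cite[Lemma 2]{kurz2018} gives $h_k=0$ for all $k$. With
Theorem~\ref{thm_hole}, the two classes of \cite{kurz2018} thus become three.

For the inverse power index problem we obtain a bound that does not depend on $n$.

\begin{proposition}
Let $p\in\{\PGI,\DP,\Nuc,\MSRI\}$, let $\sigma\in\R^n_{\ge0}$ with $\sigma(N)=1$, and let $i\neq j$. Every $n$-player game $v$ in
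the domain of $p$ satisfies
\[
  \Vert\sigma-p(v)\Vert_1\ge\min\left\{2(1-\sigma_i-\sigma_j),\ \tfrac23(3\sigma_i+2\sigma_j-2)\right\}.
\]
\end{proposition}
\begin{proof}
Let $x=p(v)$. The positive entries of $\sigma-x$ sum to $\frac12\Vert\sigma-x\Vert_1$, and so do those of $x-\sigma$. If
$x_i+x_j=1$, this gives the first bound. Otherwise the least positive entry of $x$ is at most $1-x_i-x_j$, and
Theorem~\ref{thm_two} yields $3x_i+2x_j\le2$. Hence $3\sigma_i+2\sigma_j-2\le\frac32\Vert\sigma-x\Vert_1$.
\end{proof}

With $\sigma_i=0.45$ and $\sigma_j=0.40$ this is the distance $0.1$ announced in the introduction.

Two questions remain open. For $k\ge4$ we know the limit sets of $\MSRI$, $\AWI$, and $\ARI$ only up to the inclusions of
Theorem~\ref{thm_rep}, and we do not know whether the three sets coincide. Moreover, the games constructed for
Theorems~\ref{thm_pgi} and~\ref{thm_nuc} need not be weighted. All our upper bounds apply to weighted games, but the limit sets
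of $\PGI$, $\DP$, and $\Nuc$ may be smaller on that class.

\end{document}
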